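\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}

\title{Guaranteed clustering and biclustering among arbitrary outliers via semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ames showed that a semidefinite program recovers planted clusters of size $\hat r=\Omega(\sqrt N)$ from a randomly weighted complete graph on $N$ nodes, provided that there are $O(\hat r)$ outliers and that their weights are i.i.d. We show that clusters of the same size can be recovered when the number of outliers is unrestricted and the weights among them are arbitrary. We require only that the weights touching the clusters be sampled independently of the weights among the outliers. For fixed distributions, each planted cluster is an exact, isolated block of every optimal solution of one semidefinite program. A second program, followed by rounding, recovers any cluster of size $r$ with $\gamma r=\Omega(\sigma\sqrt N)$, subject to the usual logarithmic condition for exact recovery. Here $\gamma$ is the gap between the mean weights and $\sigma^2$ bounds their variances. Earlier efficient methods that allow arbitrary weights among the outliers tolerate a stronger adversary, but need size about $N^{2/3}$ for dense subgraphs and $\sqrt{N\log N}$ for cliques. We prove a corresponding guarantee for biclustering.
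\end{abstract}

\section{Introduction}

A data set can be represented by a complete graph whose edge weights record the similarity of pairs of objects. Clusters are then sets of nodes with large internal weights, and nodes that belong to no cluster are called \emph{outliers}. Recovery guarantees usually treat the outliers as featureless noise. In applications they may form most of the data and have structure of their own, such as overlapping groups, hubs or geometry. We show that such structure does not change the order of the smallest cluster that semidefinite programming can recover.

Our starting point is the planted cluster model of Ames \cite{Ames}. It has $k$ clusters of size at least $\hat r$ and $r_{k+1}$ outliers. The weights are independent and lie in $[0,1]$, with mean $\alpha$ within clusters and mean $\beta$ elsewhere. When outliers are present, \cite[Theorem 2.1]{Ames} states that a relaxation of the densest $k$-disjoint-clique problem is exact with high probability if
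\begin{equation}\label{eq:ames}
\sqrt N+\sqrt{k r_{k+1}}+r_{k+1}\lesssim(\alpha-2\beta)\hat r ,
\end{equation}
where $\lesssim$ hides a constant factor.

In Section~\ref{sec:C}, we let the weights among the outliers form any fixed matrix. For fixed $\alpha>\beta$, we prove that a penalized relaxation reproduces all planted clusters exactly once $\sqrt N\lesssim\hat r$. We then give a regularized relaxation which, after rounding, needs only $\sqrt N\lesssim(\alpha-\beta)\hat r$ with an absolute constant. Thus both outlier terms in \eqref{eq:ames} disappear, and $\alpha-2\beta$ becomes $\alpha-\beta$. In Section~\ref{sec:B}, we extend the first result to biclustering.

Several papers have weakened the assumptions on the outliers. Large numbers of \emph{random} outliers are allowed in \cite{AV,CSX,CX}. Pirinen and Ames \cite{PA} allow means and variances that depend on the block, but retain terms of the same kind as in \eqref{eq:ames}. In \cite{ACX,MPZ,ZC}, the remaining nodes may form smaller clusters of the same block model. For fixed $\alpha$ and $\beta$, Zurek and Chen \cite{ZC} recover clusters of size $\Omega(\sqrt{N\log N})$ in that setting, with no gap in the sizes. Cai and Li \cite{CL} allow all weights touching an outlier to be arbitrary, but only for $O(\hat r)$ outliers.

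For many outliers with arbitrary mutual weights, the guarantees known to us concern the semirandom model of Feige and Kilian \cite{FK} and its variants. Charikar, Steinhardt and Valiant \cite{CSV} approximately recover a dense subgraph of size $r$ when $(\alpha-\beta)^2r^3\gtrsim\alpha N^2\log(2N/r)$; see also \cite{MMT}. An inefficient estimator gains a factor $N/r$ in this condition \cite{SCV}. For cliques, the required size was reduced from about $N^{2/3}$ to $N^{1/2+\epsilon}$ in \cite{BKS}, to $\sqrt N\log^2N$ in \cite{BBKS}, and to $\sqrt{N\log N}$ in \cite{GW}. Our corresponding condition is $(\alpha-\beta)^2r^2\gtrsim\alpha N$, with no logarithm. The adversary in those papers may inspect the random weights before choosing the weights among the outliers, and ours may not. We do not settle that adaptive problem, although for cliques our result covers it if a small amount of noise is applied after the adversary has moved.

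The main step of the proof builds a dual certificate one node at a time, starting from the optimal multipliers for the outliers alone. Comparison with such restricted programs is also used in \cite{CL,ZC}. To add a node, we combine Maurey's empirical method with chaining, as is done in compressed sensing \cite{RV}. Our second relaxation uses the regularizer $\tr Y^{1/2}$, which appears in \cite{ALO}, and the principle that regularization gives stability \cite{BE}. The use of a Grothendieck-type inequality for sparse noise follows \cite{GV}. The rounding step uses the reduction to mean estimation from \cite{CSV} and the standard filter of robust statistics \cite{DKK,SCV}.

\section{Semidefinite relaxations for clustering among arbitrary outliers}\label{sec:C}

Let $C_1,\dots,C_k$ be disjoint subsets of $\{1,\dots,N\}$, with sizes $r_q=|C_q|$ and characteristic vectors $v_q$. Let $\hat r=\min_q r_q$, and let $H$ be the set of remaining nodes. We consider symmetric matrices $W$ with entries in $[0,1]$ generated as follows.
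\begin{itemize}
\item The block $W_{H,H}$ is an arbitrary fixed matrix.
\item The other entries $W_{ij}$, $i\le j$, are independent. They satisfy $\E W_{ij}\ge\alpha$ if $i$ and $j$ belong to the same cluster, and $\E W_{ij}\le\beta$ otherwise.
\end{itemize}
By conditioning, $W_{H,H}$ may also be random and independent of the other entries. This model therefore contains the planted cluster model. Throughout, we put
\[
\gamma=\alpha-\beta>0,\qquad Y^*=\sum_{q=1}^k v_qv_q^T,
\]
and fix a threshold $t\in[\beta+\gamma/4,\ \alpha-\gamma/4]$. We write $\e$ for an all-ones vector, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $y^-=\max\{-y,0\}$. The letter $c$ denotes a positive absolute constant that may change from line to line.

The objective of \cite{Ames} has to be changed to accommodate many outliers. Even i.i.d.\ outliers form a subgraph of density about $\beta|H|$, which exceeds that of the smallest cluster when $|H|\gg\hat r$; compare \cite[Section 2.2.3]{PA}. We therefore subtract $t$ from the weights and penalize the trace, as in \cite{CL,ZC}. We also replace entrywise nonnegativity by a penalty, which keeps the associated multipliers bounded. The result is the semidefinite program
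\begin{equation}\label{eq:P}
\max\big\{\Phi(Y):Y\succeq0,\ Y_{ii}\le1\text{ for all }i\big\},
\end{equation}
where
\[
\Phi(Y)=\tr\big((W-t\e\e^T)Y\big)-\mu\tr Y-2\sum_{i,j}Y_{ij}^- .
\]
The parameters $t$ and $\mu$ take the place of the input $k$ in \cite{Ames}.

\begin{theorem}\label{thm:exact}
There are absolute constants $c_1,c_2>0$ with the following property. If
\begin{equation}\label{eq:mu}
c_1\gamma^{-3/2}\sqrt N\le\mu\le\gamma\hat r/32,
\end{equation}
then, with probability at least $1-3N^2\exp(-c_2\gamma^2\mu)$, every optimal solution $Y$ of \eqref{eq:P} satisfies
\[
Y_{ij}=Y^*_{ij}\quad\text{for all }(i,j)\notin H\times H .
\]
On the same event, this conclusion persists if weights within clusters are increased and other weights outside $H\times H$ are decreased, in any way that keeps them in $[0,1]$.
\end{theorem}

Each planted cluster is thus a connected component of the support of $Y$. Further components are unavoidable, because $H$ may contain clusters of its own. For fixed $\alpha>\beta$, condition \eqref{eq:mu} can be met as soon as $\hat r$ is a large multiple of $\sqrt N$. With $\mu=\gamma\hat r/32$, the failure probability is then exponentially small in $\hat r$. We give three examples.
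\begin{itemize}
\item Suppose that the weights in $H\times H$ are also independent with mean $\beta$, as in \cite{Ames}. The block $Y_{H,H}$ contributes at most $\tr((W_{H,H}-\beta\e\e^T-\mu I)Y_{H,H})$ to $\Phi$. By Theorem~\ref{thm:norm} below, $\|W_{H,H}-\beta\e\e^T\|\le5\sqrt N<\mu$ with high probability. Hence $Y^*$ is the unique optimal solution, for any number of outliers.
\item Suppose that all nodes belong to clusters, of arbitrary sizes. Placing the small clusters in $H$ shows that every cluster larger than a constant times $\sqrt N$ is recovered.
\item Take any graph containing a clique $C$, and delete each edge not contained in $C$ independently with probability $\epsilon$. The adjacency matrix, with unit diagonal, fits the model with $\alpha=1$ and $\beta=1-\epsilon$. Hence $C$ is recovered if $|C|\ge32c_1\epsilon^{-5/2}\sqrt N$.
\end{itemize}

The power of $\gamma$ in \eqref{eq:mu} matters when the gap shrinks with $N$. For that regime, let $\sigma^2>0$ be an upper bound on the variances of the random entries; $\sigma=1/2$ is always allowed. Put $\theta=\sigma\sqrt N$ and consider
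\begin{equation}\label{eq:Q}
\max\big\{\Psi(Y):Y\succeq0,\ Y_{ij}\ge0,\ Y_{ii}=1\text{ for all }i,j\big\},
\end{equation}
where
\[
\Psi(Y)=\tr\big((W-t\e\e^T)Y\big)+\theta\tr Y^{1/2}.
\]
This is again a semidefinite program, since $\tr Y^{1/2}$ is the maximum of $\tr Z$ over symmetric $Z$ with $\left(\begin{smallmatrix}Y&Z\\Z&I\end{smallmatrix}\right)\succeq0$. In the next theorem, the entries of $W_{H,H}$ may be any real numbers.

\begin{theorem}\label{thm:weak}
Let $C$ be one of the planted clusters, and let $r=|C|$.
\begin{enumerate}
\item[(a)] With probability at least $1-3\exp(-\sigma^2r/2)$, every optimal solution $\hat Y$ of \eqref{eq:Q} satisfies
\[
\frac1{r^2}\sum_{i\in C}\sum_{j=1}^N|\hat Y_{ij}-Y^*_{ij}|\le\frac{500\,\sigma\sqrt N}{\gamma r}.
\]
\item[(b)] There are absolute constants $c_3,c_4>0$ with the following property. Suppose that the means of the random entries are exactly $\alpha$ and $\beta$, and that
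\begin{equation}\label{eq:ks}
\gamma r\ge c_3\sigma\sqrt N .
\end{equation}
Then, with probability at least $1-6N\exp(-c_4r\min\{\sigma^2,\gamma^2/\sigma^2\})$, the rounding procedure of Section~\ref{sec:round} returns a list containing $C$. For every $s$, this list has at most $2N/s$ sets of size at least $s$.
\end{enumerate}
\end{theorem}

For Bernoulli weights we may take $\sigma^2=\alpha$. Part (a) then gives approximate recovery when $\gamma^2r^2\gtrsim\alpha N$, and part (b) gives exact recovery if also $\gamma^2r\gtrsim\alpha\log N$. When $\alpha$ and $\beta$ are comparable and bounded away from one, these are the conditions obtained in \cite{CX} for equal clusters and fully random outliers. Both of our theorems include the planted clique problem, so the exponent $1/2$ cannot be lowered by a polynomial-time method unless the planted clique conjecture is false.

\section{A semidefinite relaxation for biclustering among arbitrary outliers}\label{sec:B}

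Let $U$ and $V$ be disjoint sets of objects and features, and let $N=|U|+|V|$. Let $(U_1,V_1),\dots,(U_k,V_k)$ be disjoint biclusters whose sizes $m_q=|U_q|$ and $n_q=|V_q|$ satisfy $1/\tau\le m_q/n_q\le\tau$. Put $C_q=U_q\cup V_q$, and define $H$, $\hat r$ and $Y^*$ as before.

We observe a matrix $A\in[0,1]^{U\times V}$. Its entries with both indices in $H$ are arbitrary and fixed. The other entries are independent, with mean at least $\alpha$ on each $U_q\times V_q$ and at most $\beta$ elsewhere. We apply \eqref{eq:P} to
\begin{equation}\label{eq:bip}
W=\begin{pmatrix}(t-2b)\e\e^T&A\\A^T&(t-2b)\e\e^T\end{pmatrix},\qquad b=\frac{\gamma}{100\tau}.
\end{equation}

\begin{theorem}\label{thm:bi}
There are absolute constants $c_5,c_6>0$ with the following property. If
\[
c_5b^{-3/2}\sqrt N\le\mu\le b\hat r/4,
\]
then, with probability at least $1-3N^2\exp(-c_6b^2\mu)$, every optimal solution of \eqref{eq:P} with input \eqref{eq:bip} agrees with $Y^*$ outside $H\times H$.
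\end{theorem}

For fixed $\alpha$, $\beta$ and $\tau$, this recovers up to order $\sqrt N$ biclusters of size $\Omega(\sqrt N)$ among any number of outliers. By comparison, \cite[Theorem 3.1]{Ames} requires size $\Omega(N^{2/3})$ for equal biclusters covering most of the nodes, and allows $O(N^{1/3})$ outliers at that size. The order $\sqrt N$ was obtained in \cite{CX} for biclusters of equal, known size with fully random noise.

\section{Proof of Theorem~\ref{thm:exact}}

We start from the optimal dual matrix for the outliers alone. It may have a large nullspace, so a bound on the spectral norm of the noise does not suffice to extend it. We show instead that a random row can be appended to it after a small change to each entry of the row. The gap between the means pays for these changes.

\subsection{Optimality conditions for the outliers}

Call a symmetric matrix $S$ \emph{admissible} if $S\succeq0$ and $S=D-B$, where $D$ is diagonal with entries at least $\mu$ and $|B_{ij}|\le3$ for all $i,j$. Let $\Phi_H$ and $\phi$ be the objective and the optimal value of \eqref{eq:P} with input $W_{H,H}$. If $H$ is empty, all terms involving $H$ are omitted.

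\begin{lemma}\label{lem:dual}
There is an admissible matrix $S_H$, depending only on $W_{H,H}$, such that
\[
\Phi_H(Y)\le\phi-\tr(S_HY)
\]
for every feasible matrix $Y$ indexed by $H$.
\end{lemma}

\begin{proof}
We have $-2y^-=\min_{0\le\eta\le2}\eta y$. By the minimax theorem, there is a symmetric matrix $\eta$ with entries in $[0,2]$ such that $B=W_{H,H}-t\e\e^T+\eta$ satisfies
\[
\Phi_H(Y)\le\tr((B-\mu I)Y),\qquad \phi=\max_Y\tr((B-\mu I)Y).
\]
The matrix $I/2$ is strictly feasible. Semidefinite duality therefore gives a vector $\lambda\ge0$ with $\e^T\lambda=\phi$ and $S_H:=\mu I+\Diag(\lambda)-B\succeq0$. This matrix is admissible, and
\[
\tr((B-\mu I)Y)=\sum_i\lambda_iY_{ii}-\tr(S_HY)\le\phi-\tr(S_HY).\qedhere
\]
\end{proof}

\subsection{A sufficient condition for exact recovery}

Let $\mathcal P$ be the set of ordered pairs outside $H\times H$. Let $X^*=\sum_qv_qv_q^T/r_q$, and let $\Pi=I-X^*$ be the complementary orthogonal projection. Given a symmetric matrix $R$ that vanishes on $H\times H$, define
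\begin{equation}\label{eq:SG}
S=\begin{pmatrix}2\mu I&0\\0&S_H\end{pmatrix}-R,\qquad G=W-t\e\e^T-\Pi R\Pi,
\end{equation}
where the first block is indexed by $C_1\cup\dots\cup C_k$.

\begin{theorem}\label{thm:suff}
Suppose that $S\succeq0$, that $0<\mu\le b\hat r/4$, and that the following hold.
\begin{enumerate}
\item[(i)] We have $-2+b\le G_{ij}\le-b$ whenever $(i,j)\in\mathcal P$ and $Y^*_{ij}=0$.
\item[(ii)] For every feasible $Y$ and every $q$,
\[
\sum_{i,j\in C_q}G_{ij}(1-Y_{ij})\ge b\sum_{i,j\in C_q}(1-Y_{ij}).
\]
\end{enumerate}
Then every optimal solution of \eqref{eq:P} agrees with $Y^*$ on $\mathcal P$.
\end{theorem}

\begin{proof}
Let $Y$ be feasible, so that $|Y_{ij}|\le1$. Put $\Delta=Y-Y^*$ and $d=\sum_{\mathcal P}|\Delta_{ij}|$. The numbers
\[
a_q=r_q-\tr Y_{C_q,C_q},\qquad a_q'=\tr Y_{C_q,C_q}-v_q^TYv_q/r_q
\]
are nonnegative, and $a_q+a_q'=r_q^{-1}\sum_{i,j\in C_q}|\Delta_{ij}|$. Splitting the objective into blocks gives
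\begin{equation}\label{eq:split}
\Phi(Y)=\Phi(Y^*)+\Phi_H(Y_{H,H})+\sum_{\mathcal P}\big[(W_{ij}-t)\Delta_{ij}-2Y_{ij}^-\big]+\mu\sum_qa_q .
\end{equation}
The matrix $\Pi R\Pi$ vanishes on $H\times H$, and $\Pi Y^*=0$. Hence the inequality $\tr(S\Pi Y\Pi)\ge0$ reads
\[
\sum_{\mathcal P}(\Pi R\Pi)_{ij}\Delta_{ij}\le\tr(S_HY_{H,H})+2\mu\sum_qa_q' .
\]
Substituting this into \eqref{eq:split} and applying Lemma~\ref{lem:dual}, we obtain
\[
\Phi(Y)\le\Phi(Y^*)+\phi+\sum_{\mathcal P}\big[G_{ij}\Delta_{ij}-2Y_{ij}^-\big]+\frac{2\mu d}{\hat r}.
\]
If $Y^*_{ij}=0$, then (i) bounds the summand by $-b|\Delta_{ij}|$ for either sign of $Y_{ij}$. By (ii), the summands in $C_q\times C_q$ total at most $-b\sum_{i,j\in C_q}|\Delta_{ij}|$. Therefore
\[
\Phi(Y)\le\Phi(Y^*)+\phi-bd/2 .
\]
The value $\Phi(Y^*)+\phi$ is attained by placing an optimal solution for $W_{H,H}$ in the last block of $Y^*$. Thus $d=0$ at every optimal solution.
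\end{proof}

\subsection{Appending a random row}

We use the following concentration inequality \cite[Theorem 6.10]{BLM}.

\begin{theorem}\label{thm:conc}
Let $g$ have independent coordinates, each taking values in an interval of length one. If $f$ is convex and $\Lambda$-Lipschitz in the Euclidean norm, then
\[
\Pr\big(f(g)>\E f(g)+u\big)\le\exp(-u^2/(2\Lambda^2))\quad\text{for all }u>0 .
\]
\end{theorem}

The next lemma is the central estimate of the paper.

\begin{lemma}\label{lem:row}
There is an absolute constant $c_0\ge1$ with the following property. Let $0<\epsilon\le1$ and $\mu\ge c_0\epsilon^{-3/2}\sqrt N$. Let $S$ be a fixed admissible matrix of order $n\le N$. Let $g\in\R^n$ have independent centered coordinates, each taking values in an interval of length one. Then, with probability at least $1-\exp(-\epsilon^2\mu/32)$, there is a vector $h$ such that
\[
\|g-h\|_\infty\le\epsilon\qquad\text{and}\qquad hh^T\preceq\mu S .
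\]
\end{lemma}

\begin{proof}
Consider the symmetric convex set
\[
\mathcal Y=\{y\in\R^n:\|y\|_1\le1,\ y^TSy\le\epsilon^2/\mu\},
\]
and let $f(g)=\max_{y\in\mathcal Y}g^Ty$. Suppose that $f(g)\le\epsilon$. By homogeneity,
\[
g^Ty\le\epsilon\|y\|_1+\sqrt\mu\,\|S^{1/2}y\|\quad\text{for all }y\in\R^n .
\]
The right-hand side is the support function of the compact convex set
\[
[-\epsilon,\epsilon]^n+\{\sqrt\mu\,S^{1/2}z:\|z\|\le1\}.
\]
Hence $g$ belongs to this set, which gives the required $h$. It remains to bound $f(g)$.

Write $S=D-B$ as in the definition of admissibility. Every $y\in\mathcal Y$ satisfies
\[
\mu\|y\|^2\le y^TDy\le1/\mu+y^TBy .
\]
Since $y^TBy\le3$ and $\mu\ge1$, we have $\|y\|\le2/\sqrt\mu$. Thus $f$ is $2/\sqrt\mu$-Lipschitz. H\"older's inequality also gives
\[
y^TBy\le\|y\|_{4/3}\|By\|_4\le\|y\|_1^{1/2}\|y\|^{1/2}\|By\|_4\le\|y\|^{1/2}\|By\|_4 .
\]
Considering which of $1/\mu$ and $y^TBy$ is larger, we conclude that
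\begin{equation}\label{eq:l4}
\|y\|\le2/\mu+\big(2\|By\|_4/\mu\big)^{2/3}\quad\text{for all }y\in\mathcal Y .
\end{equation}

We use \eqref{eq:l4} to cover $\mathcal Y$. Each $y\in\mathcal Y$ is the mean of a random vector whose values are $0$ and the $2n$ signed coordinate vectors. For an integer $1\le s\le N$, let $\bar y$ be the average of $s$ independent copies of this vector. Every coordinate of $B(y-\bar y)$ is an average of $s$ independent centered variables bounded by $6$, so its fourth moment is at most $c/s^2$. Some realization of $\bar y$ therefore satisfies
\[
\|B(y-\bar y)\|_4\le cN^{1/4}s^{-1/2}.
\]
Assign one such realization to each $y$. This divides $\mathcal Y$ into at most $\binom{2n+s}{s}\le(9N/s)^s$ classes. If $y$ and $y'$ are in the same class, we apply \eqref{eq:l4} to $(y-y')/2\in\mathcal Y$. With $\kappa=\sqrt N/\mu\le1$, this gives
\[
\|y-y'\|\le\delta_s:=c\,\kappa^{2/3}N^{-1/6}s^{-1/3}.
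\]
Here the term $2/\mu$ has been absorbed, using $s\le N$.

Now let $s$ range over the powers of two from $1$ to $s_0$, where $N/2<s_0\le N$. Let $\pi_s(y)\in\mathcal Y$ be a fixed representative of the class of $y$, and put $\pi_{1/2}(y)=0$. Then
\[
y=\big(y-\pi_{s_0}(y)\big)+\sum_s\big(\pi_s(y)-\pi_{s/2}(y)\big).
\]
The increment with index $s$ takes at most $(9N/s)^{2s}$ values, each of norm at most $c\delta_s$. For $s=1$, this norm bound follows from \eqref{eq:l4} and $\|By\|_4\le3N^{1/4}$. By Hoeffding's lemma, every finite set $Z$ satisfies $\E\max_{z\in Z}g^Tz\le\sqrt{2\log|Z|}\max_{z\in Z}\|z\|$. Since also $\|g\|\le\sqrt N$, we obtain
\begin{align*}
\E f(g)&\le\sqrt N\delta_{s_0}+c\sum_s\delta_s\sqrt{s\log(9N/s)}\\
&\le c\kappa^{2/3}\Big(1+\sum_s(s/N)^{1/6}\sqrt{\log(9N/s)}\Big)\le c\kappa^{2/3}.
\end{align*}
The last sum is bounded because $s$ runs over powers of two. If $c_0$ is large enough, then $\E f(g)\le\epsilon/2$. Theorem~\ref{thm:conc} with $u=\epsilon/2$ and $\Lambda=2/\sqrt\mu$ completes the proof.
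\end{proof}

\subsection{Choice of the multipliers}

Let $E=W-\E W$, which vanishes on $H\times H$. We write $\|\cdot\|_{\max}$ for the largest absolute value of an entry. The following lemma uses no assumption on the means.

\begin{lemma}\label{lem:cert}
There are absolute constants $c_5,c_6>0$ with the following property. Let $0<b\le1$ and $c_5b^{-3/2}\sqrt N\le\mu\le\hat r$. With probability at least $1-3N^2\exp(-c_6b^2\mu)$, the matrix $R$ in \eqref{eq:SG} can be chosen so that
\[
S\succeq0\qquad\text{and}\qquad\|\Pi R\Pi-E\|_{\max}\le b .
\]
\end{lemma}

\begin{proof}
Put $\epsilon=b/7$ and $c_5=7^{3/2}c_0$. Starting from $J=H$, we add the nodes of the clusters one at a time in a fixed order. We maintain an admissible matrix $S_J$ that depends only on $W_{J,J}$.

Let $i$ be the next node. The vector $g=(E_{ij})_{j\in J}$ is independent of $S_J$, so Lemma~\ref{lem:row} applies conditionally on $W_{J,J}$. If it succeeds, let $h$ be the vector of least norm satisfying its conclusion, and put
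\[
S_{J\cup\{i\}}=\begin{pmatrix}2\mu-E_{ii}&-h^T\\-h&S_J\end{pmatrix}.
\]
Since $2\mu-E_{ii}\ge\mu$ and $hh^T\preceq\mu S_J$, this matrix is positive semidefinite. It is admissible because $\|h\|_\infty\le2$ and $|E_{ii}|\le1$. All steps succeed with probability at least $1-N\exp(-\epsilon^2\mu/32)$. The final matrix has the form \eqref{eq:SG} with $\|R-E\|_{\max}\le\epsilon$.

Each entry of $X^*E$ is either zero or an average of at least $\hat r$ independent centered variables. By Hoeffding's inequality, $\|X^*E\|_{\max}\le\epsilon$ with probability at least $1-2N^2\exp(-2\epsilon^2\hat r)$. Multiplication by $X^*$ on either side does not increase $\|\cdot\|_{\max}$. Hence
\[
\|\Pi R\Pi-E\|_{\max}\le\|\Pi(R-E)\Pi\|_{\max}+\|X^*E+EX^*-X^*EX^*\|_{\max}\le4\epsilon+3\epsilon=b.\qedhere
\]
\end{proof}

To prove Theorem~\ref{thm:exact}, apply Lemma~\ref{lem:cert} with $b=\gamma/8$. Condition \eqref{eq:mu} gives its hypotheses, as well as $\mu\le b\hat r/4$. Let $W'$ be $W$ or any of the modifications allowed in the theorem. Since $W'_{H,H}=W_{H,H}$, we may use the same $S$ and $R$ in Theorem~\ref{thm:suff}, with $G=W'-t\e\e^T-\Pi R\Pi$.

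If $i$ and $j$ lie in the same cluster, then $G_{ij}\ge\alpha-t-b\ge b$. This gives (ii). For the other pairs in $\mathcal P$, we use $W'_{ij}\ge0$, $E_{ij}\le1$ and $t\le1-2b$ to obtain
\begin{equation}\label{eq:cross}
-2+b\le-t-1-b\le G_{ij}\le\beta-t+b\le-b .
\end{equation}
This gives (i), and Theorem~\ref{thm:exact} follows.

\section{Proof of Theorem~\ref{thm:bi}}

Apply Lemma~\ref{lem:cert} to the matrix \eqref{eq:bip}. We verify conditions (i) and (ii) of Theorem~\ref{thm:suff}. If $i$ and $j$ both lie in $U$ or both lie in $V$, then $E_{ij}=0$, so $-3b\le G_{ij}\le-b$. For pairs in $\mathcal P$ on opposite sides with $Y^*_{ij}=0$, inequality \eqref{eq:cross} still holds because $b\le\gamma/8$. This proves (i).

For (ii), let $Y$ be feasible, and write it as the Gram matrix of vectors of norm at most one. Let $\bar u$ and $\bar v$ be the averages of these vectors over $U_q$ and $V_q$, and put $x=1-\bar u^T\bar v\ge0$. Since $2\bar u^T\bar v\le\|\bar u\|^2+1$, we have $1-\|\bar u\|^2\le2x$. The same holds for $\bar v$. Therefore
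\[
d_q:=\sum_{i,j\in C_q}(1-Y_{ij})\le2(m_q^2+n_q^2+m_qn_q)x\le6\tau m_qn_qx .
\]
On $U_q\times V_q$ we have $G_{ij}\ge\alpha-t-b\ge\gamma/8$. It follows that
\[
\sum_{i,j\in C_q}G_{ij}(1-Y_{ij})\ge\frac\gamma4m_qn_qx-3bd_q\ge\Big(\frac{\gamma}{24\tau}-3b\Big)d_q\ge bd_q .
\]
This proves (ii) and completes the proof.

\section{Proof of Theorem~\ref{thm:weak}}

Condition on all weights that do not touch $C$. We may then assume that $k=1$ and that $H$ is the complement of $C$. As before, $E=W-\E W$.

\subsection{Stability of the solution on the outliers}

Let $\Psi_H$ be the objective of \eqref{eq:Q} with input $W_{H,H}$ and the same value of $\theta$. Let $Y_0$ be a maximizer, and put $X_0=Y_0^{1/2}$. These matrices do not depend on $E$.

\begin{lemma}\label{lem:stab}
The matrix $Y_0$ is positive definite. Every feasible $Y$ indexed by $H$ satisfies
\[
\Psi_H(Y)\le\Psi_H(Y_0)-\frac\theta2\big\|X_0^{-1/2}(Y^{1/2}-X_0)\big\|_F^2 .
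\]
\end{lemma}

\begin{proof}
If $Y_0$ were singular, replacing it by $(1-\epsilon)Y_0+\epsilon I$ would increase the objective by at least $\theta\sqrt\epsilon-O(\epsilon)$. This is positive for small $\epsilon$, so $Y_0$ is positive definite. The first-order optimality condition is
\[
\tr\Big(\big(W_{H,H}-t\e\e^T+\tfrac\theta2X_0^{-1}\big)(Y-Y_0)\Big)\le0 .
\]
With $X=Y^{1/2}$, it implies
\[
\Psi_H(Y)-\Psi_H(Y_0)\le-\frac\theta2\big(\tr(X_0^{-1}X^2)-2\tr X+\tr X_0\big)=-\frac\theta2\tr\big(X_0^{-1}(X-X_0)^2\big).\qedhere
\]
\end{proof}

\subsection{An upper bound on the noise}

\begin{lemma}\label{lem:noise}
Let $F$ be a matrix with rows $F_1,\dots,F_r$. Suppose that its entries are independent and centered, have variance at most $\sigma^2$, and each take values in an interval of length one. Let $K$ be a fixed matrix with $\|K\|_F^2\le N$ and $\|K\|^2\le N/r$. With probability at least $1-\exp(-\sigma^2r/2)$, every matrix $Z$ satisfies
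\[
\sum_i\|F_iKZ\|\le6\theta\sqrt r\,\|Z\|_F .
\]
\end{lemma}

\begin{proof}
Let $f=\max_{\|z\|\le1}\sum_i|F_iKz|$, and let $\xi_1,\dots,\xi_r$ be independent random signs. Symmetrization and the contraction principle \cite[Section 11.3]{BLM} give
\[
\E f\le r\sigma\|K\|+2\,\E\Big\|\sum_i\xi_iF_iK\Big\|\le r\sigma\|K\|+2\sigma\sqrt r\,\|K\|_F\le3\theta\sqrt r .
\]
The function $f$ is convex and $\sqrt N$-Lipschitz in $F$. By Theorem~\ref{thm:conc}, $f\le4\theta\sqrt r$ with the stated probability. Finally, if $g$ is a standard Gaussian vector, then
\[
\sum_i\|F_iKZ\|=\sqrt{\pi/2}\;\E_g\sum_i|F_iKZg|\le\sqrt{\pi/2}\,f\,\|Z\|_F.\qedhere
\]
\end{proof}

We now prove part (a). Put $F=E_{C,H}$, $X=(\hat Y_{H,H})^{1/2}$ and $\rho=\|X_0^{-1/2}(X-X_0)\|_F$. Since $\hat Y$ is a Gram matrix of unit vectors,
\begin{equation}\label{eq:gram}
\sum_{i\in C,\,j\in H}E_{ij}\hat Y_{ij}\le\sum_i\|F_iX\|\le\sum_i\|F_iX_0\|+\sum_i\|F_i(X-X_0)\| .
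\end{equation}
The first sum on the right has mean at most $\theta r$, because $Y_0$ has unit diagonal. It is convex and $\sqrt{rN}$-Lipschitz in $F$. Hence it is at most $2\theta r$ with probability at least $1-\exp(-\sigma^2r/2)$.

For the second sum, obtain $K$ from $X_0$ by replacing each eigenvalue $x$ by $\min\{x,N/r\}^{1/2}$. Then $\|K\|_F^2\le\tr X_0\le N$ and $\|K\|^2\le N/r$. Moreover, $K^{-2}\preceq X_0^{-1}+(r/N)I$ and $\|X-X_0\|_F^2\le4N$, so
\[
\|K^{-1}(X-X_0)\|_F^2\le\rho^2+4r .
\]
Applying Lemma~\ref{lem:noise} with $Z=K^{-1}(X-X_0)$, we obtain
\begin{equation}\label{eq:n1}
2\sum_{i\in C,\,j\in H}E_{ij}\hat Y_{ij}\le\theta\big(28r+12\rho\sqrt r\big)\le100\,\theta r+\frac{\theta\rho^2}{2}.
\end{equation}

Next write $E_{C,C}=L+L^T$, where $L$ is upper triangular and has independent entries. Apply Lemma~\ref{lem:noise} to $L$ with $K=I$. As in \eqref{eq:gram}, every $r\times r$ positive semidefinite matrix $Y$ with unit diagonal then satisfies $|\tr(LY)|\le\sum_i\|L_iY^{1/2}\|\le6\theta r$. Hence
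\begin{equation}\label{eq:n2}
\sum_{i,j\in C}E_{ij}(\hat Y_{ij}-1)\le24\,\theta r .
\end{equation}
The bounds \eqref{eq:n1} and \eqref{eq:n2} hold together with probability at least $1-3\exp(-\sigma^2r/2)$.

The function $\tr Y^{1/2}$ is concave and is unchanged when the two off-diagonal blocks of $Y$ change sign. Therefore
\[
\tr\hat Y^{1/2}\le\tr(\hat Y_{C,C})^{1/2}+\tr X\le r+\tr X .
\]
Let $Y'$ be the feasible block diagonal matrix with blocks $\e\e^T$ and $Y_0$. The entries of $\hat Y$ lie in $[0,1]$, so every pair $(i,j)$ touching $C$ satisfies
\[
(\E W_{ij}-t)(\hat Y_{ij}-Y^*_{ij})\le-\frac\gamma4|\hat Y_{ij}-Y^*_{ij}| .
\]
Combining these facts with Lemma~\ref{lem:stab}, \eqref{eq:n1} and \eqref{eq:n2}, the terms in $\rho$ cancel and we obtain
\[
0\le\Psi(\hat Y)-\Psi(Y')\le-\frac\gamma4\sum_{i\in C}\sum_{j=1}^N|\hat Y_{ij}-Y^*_{ij}|+125\,\theta r .
\]
This proves part (a).

\subsection{Rounding}\label{sec:round}

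Let $x_i\in\R^N$ be the $i$th column of $W$. For nonzero $w\in[0,1]^N$, put
\[
\bar x_w=\frac{\sum_iw_ix_i}{\sum_iw_i},\qquad\Sigma_w=\sum_iw_i(x_i-\bar x_w)(x_i-\bar x_w)^T .
\]
We \emph{refine} a set $T$ as follows. Start with $w$ equal to the characteristic vector of $T$. While $\|\Sigma_w\|>100\theta^2$, take a unit top eigenvector $z$ of $\Sigma_w$, put $p_i=(z^T(x_i-\bar x_w))^2$, and update
\[
w_i\leftarrow w_i\Big(1-\frac{p_i}{\max_{j:\,w_j>0}p_j}\Big).
\]
Each pass shrinks the support of $w$, so there are at most $N$ passes. The refined set is $\{j:(\bar x_w)_j\ge t\}$, or the empty set if $w$ is ever zero.

The rounding procedure starts from each of the $N$ sets $T_i=\{j:\hat Y_{ij}\ge1/2\}$ and refines it $\lceil\log_2N\rceil$ times. It lists each nonempty set $T$ that results from more than $|T|/2$ indices $i$. This takes polynomially many eigenvector computations, and at most $2N/s$ listed sets have size at least $s$.

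The analysis uses the following bound \cite[Corollary 3.12 and Remark 3.13]{BvH}.

\begin{theorem}\label{thm:norm}
Let $Z$ be a symmetric matrix of order at most $N$. Suppose that its entries on and above the diagonal are independent and centered, are bounded by one in absolute value, and have variance at most $\sigma^2$. Then
\[
\Pr\big(\|Z\|\ge4\sigma\sqrt N+u\big)\le N\exp(-cu^2)\quad\text{for all }u>0 .
\]
\end{theorem}

Let $\bar x$ be the average of the $x_i$ over $C$. In part (b), these vectors have a common mean. By Theorem~\ref{thm:norm} with $u=\theta$, we have $\|E\|\le5\theta$ with probability at least $1-N\exp(-c\sigma^2N)$. In that case
\begin{equation}\label{eq:cov}
\sum_{i\in C}(x_i-\bar x)(x_i-\bar x)^T\preceq25\theta^2I .
\end{equation}
By Bernstein's inequality, with probability at least $1-2N\exp(-c\gamma^2r/(\sigma^2+\gamma))$,
\begin{equation}\label{eq:margin}
\bar x_j\ge t+\gamma/8\quad\text{for }j\in C,\qquad\bar x_j\le t-\gamma/8\quad\text{for }j\notin C .
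\end{equation}

\begin{lemma}\label{lem:refine}
Suppose that \eqref{eq:cov} and \eqref{eq:margin} hold and that $\gamma r\ge200\theta$. If $d=|T\triangle C|\le r/100$, then the refinement of $T$ differs from $C$ in at most $d/2$ nodes.
\end{lemma}

\begin{proof}
Let $v$ be the characteristic vector of $C$. We claim that $\|w-v\|_1\le d$ throughout the refinement. This holds initially. By the definitions of $\bar x_w$ and $\bar x$,
\[
\Big(\sum_{i\in C}w_i\Big)(\bar x_w-\bar x)=-\sum_{i\in C}(1-w_i)(x_i-\bar x)+\sum_{i\notin C}w_i(x_i-\bar x_w).
\]
Whenever the claim holds, \eqref{eq:cov} and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:mean}
\|\bar x_w-\bar x\|\le\frac{\sqrt d\,\big(5\theta+\|\Sigma_w\|^{1/2}\big)}{r-d}.
\end{equation}
If a further pass is made, then $25\theta^2<\|\Sigma_w\|/4$, and so
\[
\sum_{i\in C}w_ip_i\le25\theta^2+r\|\bar x_w-\bar x\|^2\le\Big(\frac14+\frac{9rd}{4(r-d)^2}\Big)\|\Sigma_w\|\le\frac12\sum_iw_ip_i .
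\]
The pass thus removes at least as much weight outside $C$ as inside $C$. Hence $\|w-v\|_1$ does not increase, which proves the claim.

At termination, \eqref{eq:mean} gives $\|\bar x_w-\bar x\|\le16\theta\sqrt d/r$. By \eqref{eq:margin}, each misclassified node contributes at least $\gamma^2/64$ to $\|\bar x_w-\bar x\|^2$. There are therefore at most $(128\theta/(\gamma r))^2d\le d/2$ such nodes.
\end{proof}

Finally, take $c_3=3\cdot10^5$. By part (a) and \eqref{eq:ks}, the average of $|T_i\triangle C|$ over $i\in C$ is at most $1000\theta/\gamma\le r/300$. At least $2r/3$ of these sets therefore satisfy $|T_i\triangle C|\le r/100$. By Lemma~\ref{lem:refine}, each of them equals $C$ after $\lceil\log_2N\rceil$ refinements, so $C$ is listed. Since $\gamma\ge\min\{\sigma^2,\gamma^2/\sigma^2\}$, the failure probabilities of part (a), \eqref{eq:cov} and \eqref{eq:margin} sum to at most the bound stated in part (b). This completes the proof of Theorem~\ref{thm:weak}.

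\end{document}
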